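# Collaborative Prediction: The Computational Price of Deciding Which Datasets to Join

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $K$ regression datasets, which ones should be pooled? Kim et al. (2025) pose this as the search for the partition with the least total population loss. They analyze two datasets and leave open a clustering strategy with guarantees for many. We determine how well the problem can be solved within any polynomial time budget. The answer depends on the covariate shift $\kappa$, the factor by which the second moment matrices of the covariates differ. In time $N^t$, where $N$ is the size of the data, the best achievable ratio to the excess loss of the optimal partition is
$$\Theta\left(1+\ln\kappa+\kappa/t\right).$$
The upper bound comes from a data-driven algorithm that needs no cluster or separation assumption. The term $\kappa/t$ is necessary under Gap-ETH. The term $\ln\kappa$, including its leading constant, is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both barriers come from insisting on a partition. Predictors that share information softly reach a constant ratio in time $N^{O(\kappa)}$, and ratio $O(\sqrt\kappa)$ in fixed polynomial time.

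## 1 INTRODUCTION

Training data often come from many stores, hospitals or sensors. Pooling two sources lowers the variance of a fitted model, but it adds bias if their regression functions differ. With many sources, one must decide which groups should share a model.

Kim et al. (2025) call this problem collaborative prediction. For two linear regression datasets, they give an exact criterion for when pooling helps, along with a data-driven test. For more datasets, they grow clusters greedily from pairwise tests. The greedy procedure has no guarantee relative to the best partition, and they list provable clustering strategies as future work.

Existing tools give a partial answer. If all datasets have the same covariate distribution and the parameters are known, the problem is facility location with squared Euclidean costs, which has constant-factor approximations (Jain and Vazirani, 2001). Under covariate shift, each dataset measures error in its own norm, and ignoring the differences loses a factor $\kappa$. To our knowledge, it was not known whether this loss can be avoided. Appendix A discusses earlier work.

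We show that the factor $\kappa$ can be reduced to $\ln\kappa$ and no further. We also find the running time needed for every intermediate factor, up to a constant in the exponent. Table 1 summarizes the results.

**Table 1: Ratio to the Excess Loss of the Best Partition.**

| Output | Time | Ratio achieved | Conditional lower bound |
|---|---|---|---|
| Partition, ignoring the shift (known tools) | fixed polynomial | $O(\kappa)$ | |
| Partition (this work) | $N^t$ | $\ln\kappa+O(1+\kappa/t)$ | $(1-o(1))\ln\kappa$ and $\Omega(\kappa/t)$ |
| Soft sharing (this work) | $N^t$ | $O(\min\{1+\kappa/t,\sqrt\kappa\})$ | open |

We make three contributions.

- We give an algorithm for any number of datasets, with a high-probability oracle inequality against the best partition in hindsight. It is not told the noise level, the covariate distributions or the number of groups.
- We prove matching lower bounds for all algorithms that output a partition, even those that know the true parameters.
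- We show that soft sharing beats both lower bounds. Under the same complexity assumptions, restricting an efficient method to join-or-disjoin decisions therefore costs accuracy in the worst case.

## 2 Collaborative Prediction under Covariate Shift

A small example shows what covariate shift changes. Let $u_1,u_2,u_3$ be unit vectors in the plane at angles of $120^\circ$. Dataset $k$ has parameter $u_k$ and covariate second moment $I+(\kappa-1)u_ku_k^\top$. The vector $-2u_3$ has excess loss $3$ on each of the first two datasets, and by symmetry every pair can be served equally well. The best common vector for all three is $0$, which has excess loss $\kappa$ on each. So pairs can look compatible when a larger group is not. The running time in our results is the cost of examining larger groups.

### 2.1 Formulation

There are $K\ge2$ datasets $D_k=(X_k,y_k)$, with $X_k\in\mathbb R^{n_k\times p}$ and $n_k\ge2p$. Let $W_k$ be the second moment matrix of the covariates of source $k$, and let $V_k=X_k^\top X_k/n_k$. Write $\|b\|_W^2=b^\top Wb$.

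**Assumption 1.** We have $y_k=X_k\beta_k+\epsilon_k$, where the vectors $\epsilon_k\sim N(0,\sigma^2I)$ are independent of each other and of the covariates. There is an unknown $W\succ0$ with $W\preceq W_k\preceq\kappa W$ for all $k$.

The parameters $\beta_k$ are arbitrary. For a cell $C\subseteq[K]$, let $\hat\beta_C$ be the ordinary least squares (OLS) estimator on $\bigcup_{k\in C}D_k$. Its out-of-sample error on source $k$ is $\sigma^2+\|\hat\beta_C-\beta_k\|_{W_k}^2$. We drop the irreducible term $\sigma^2$. For a partition $S$ of $[K]$, define
$$L(C)=\sum_{k\in C}n_k\|\hat\beta_C-\beta_k\|_{W_k}^2,\qquad L(S)=\sum_{C\in S}L(C),\qquad L^*=\min_SL(S).$$
For equal sample sizes, $L(S)$ is a multiple of the excess loss in the objective of Kim et al. (2025). Proposition 1 explains the weights $n_k$ for unequal sizes.

**Assumption 2.** For some $\varepsilon\le1/10$ and all $k$, $(1-\varepsilon)W_k\preceq V_k\preceq(1+\varepsilon)W_k$.

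For sub-Gaussian covariates, this holds with probability $1-\delta$ once $n_k\gtrsim(p+\ln(K/\delta))/\varepsilon^2$ (Vershynin, 2018, Chapter 4). We condition on such designs. Given an integer $t\ge1$ and $\delta\in(0,1)$, set
$$\Lambda=(t+1)\ln K+\ln(12/\delta),\qquad\omega=\sqrt{p\Lambda}.$$
We assume throughout that $p\ge16\Lambda/\varepsilon^2$. The notation $O(\cdot)$ hides absolute constants. Numbers are stored to polynomially many bits, and we ignore rounding.

### 2.2 Partitioning Datasets for Regression

We first reduce the loss to a deterministic criterion and then optimize that criterion from data. All proofs are in Appendix B.

#### 2.2.1 Criterion for a Good Partition

Define the bias of a cell and its penalized version by
$$B(C)=\min_b\sum_{k\in C}n_k\|b-\beta_k\|_{V_k}^2,\qquad R(C)=B(C)+\sigma^2p.$$
Extend both to partitions by summing over cells.

**Lemma 1.** *With probability at least $1-\delta/4$, every nonempty cell $C$ satisfies*
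$$(1-\varepsilon)L(C)-4\sigma^2\omega|C|\le R(C)\le(1+\varepsilon)L(C)+4\sigma^2\omega|C|.$$

Each cell thus pays its bias plus a fixed charge $\sigma^2p$. There are exponentially many cells. The next lemma shows that each one is represented fairly well by a model fitted to at most $t$ of its members.

**Lemma 2.** *Let $\|\cdot\|$ be a norm induced by an inner product. Let $g_1,\dots,g_K\ge0$ be such that each $g_k-\|\cdot\|^2$ is convex and each $\sqrt{g_k}$ is $\sqrt\kappa$-Lipschitz. Draw $j_1,j_2,\dots$ independently from a distribution $\pi$ on $[K]$, and let $b_s$ minimize $\sum_{i\le s}g_{j_i}$. Then $G=\sum_k\pi_kg_k$ satisfies*
$$\min_{1\le s\le t}\mathbb E\,G(b_s)\le2(1+\kappa/t)\min_bG(b).$$

#### 2.2.2 Provable Algorithm for Many Datasets

Let $\hat\beta_k$ be OLS on $D_k$ alone. Let $\hat\sigma^2$ be the total residual sum of squares of these fits divided by $\sum_k(n_k-p)$. Put $\hat\kappa=\max_{j,k}\lambda_{\max}(V_j^{-1}V_k)$.

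A *candidate* is a sequence $T=(j_1,\dots,j_s)$ with $1\le s\le t$, repetitions allowed. Define
$$V_T=\sum_iV_{j_i},\qquad b_T=V_T^{-1}\sum_iV_{j_i}\beta_{j_i},\qquad\hat b_T=V_T^{-1}\sum_iV_{j_i}\hat\beta_{j_i}.$$
The quantity we need is $c(k,T)=\|b_T-\beta_k\|_{V_k}^2$. The plug-in estimate also contains the variance of a small merge, which the final larger merge will not have, so we subtract that variance.

Let $Y_{kT}=V_k^{1/2}(\hat b_T-\hat\beta_k)$. Its covariance is $\sigma^2\Gamma_{kT}$, where $\Gamma_{kT}$ is computable from the designs. Set
$$\gamma_{kT}=\frac1{n_k}+\frac{\hat\kappa}s\sum_{i=1}^s\frac1{n_{j_i}},\qquad\hat c(k,T)=2\left(\|Y_{kT}\|^2-\hat\sigma^2\operatorname{tr}\Gamma_{kT}\right)+60\hat\sigma^2\omega\gamma_{kT}.$$

**Lemma 3.** *Let $\tilde c(k,T)=c(k,T)+30\sigma^2\omega\gamma_{kT}$. With probability at least $1-3\delta/4$, we have $|\hat\sigma^2/\sigma^2-1|\le\varepsilon$ and $\tilde c(k,T)\le\hat c(k,T)\le3\tilde c(k,T)$ for all $k$ and $T$.*

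For a set $Q$ of candidates, write $\operatorname{Fit}(Q)=\sum_kn_k\min_{T\in Q}\hat c(k,T)$.

> **Algorithm 1: Partitioning Datasets from Small Merges**
>
> Input: datasets $\{D_k\}$, order $t$, confidence level $\delta$. Output: a partition $\hat S$.
>
> 1. Compute $v=\hat\sigma^2p$ and all scores $\hat c(k,T)$, replacing any negative score by zero.
> 2. Minimize $v\sum_Tz_T+\sum_{k,T}n_kx_{kT}\hat c(k,T)$ subject to $\sum_Tx_{kT}=1$ and $0\le x_{kT}\le z_T$.
> 3. Set $d_k=\sum_Tx_{kT}\hat c(k,T)$ and $\mathcal B_k=\{T:\hat c(k,T)\le2d_k\}$.
> 4. Start with $Q=\emptyset$ and visit the datasets in increasing order of $d_k$. If $\mathcal B_k$ is disjoint from all previously kept sets, keep it and add one of its members to $Q$.
> 5. While some candidate lowers $\operatorname{Fit}(Q)$ by more than $v$, add the one that lowers it most.
> 6. Assign each dataset to its lowest-scoring member of $Q$. Join the datasets assigned to the same member.

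**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 runs in time $K^{O(t)}N^{O(1)}$, where $N$ is the size of the data. With probability at least $1-\delta$,*
$$L(\hat S)\le\Big[(1+5\varepsilon)\ln\kappa+O\Big(1+\frac\kappa t\Big)\Big]L^*+O\big(\kappa\sigma^2K\omega\big).$$

Separate training has loss about $\sigma^2Kp$. The additive term is an $O(\kappa\sqrt{\Lambda/p})$ fraction of this, and it is $o(L^*)$ when $p\gg\kappa^2K^2\Lambda$.

#### 2.2.3 Matching Lower Bounds

We prove the lower bounds in a regime where estimation error is negligible, so that only computation is at issue. Call a problem *data-rich* if its covariates are centered Gaussian, $p\ge K^3$, and $n_1=\dots=n_K\ge p^2$.

An algorithm has *ratio $\alpha$ at shift $\kappa$* if, on every data-rich problem satisfying Assumption 1 with $K$ large enough, it returns a partition with $L(\hat S)\le\alpha L^*$ with probability at least $0.9$. Let $\alpha^*(\kappa,t)$ be the infimum of the ratios of randomized algorithms that run in time $O(N^t)$. The constant in this running time may depend on $\kappa$ and $t$.

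We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) in its standard bounded-occurrence form (see Manurangsi, 2020). It implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Gap-ETH.** There are constants $a,\eta_0,\Delta>0$ with the following property. Consider CNF formulas with $r$ clauses, three distinct variables per clause, and at most $\Delta$ occurrences per variable. No bounded-error algorithm running in time $O(2^{ar})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\eta_0r$ clauses.

**Theorem 2.**

*(a) Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\eta>0$ there is $\kappa_0$ such that $\alpha^*(\kappa,t)\ge(1-\eta)\ln\kappa$ for all $\kappa\ge\kappa_0$ and all $t$.*

*(b) Under Gap-ETH there is $a_0>0$ such that $\alpha^*(\kappa,t)\ge a_0\kappa/t$ for all $\kappa,t\ge1$.*

*Both bounds hold even if the algorithm is given every $\beta_k$, every $W_k$ and $\sigma$.*

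Together, the two theorems give our main result.

**Theorem 3.** *Under Gap-ETH there is a constant $t_0$ such that, uniformly over $\kappa\ge1$ and $t\ge t_0$,*
$$\alpha^*(\kappa,t)=\Theta(1+\ln\kappa+\kappa/t).$$
*Moreover, $\inf_t\alpha^*(\kappa,t)=(1+o(1))\ln\kappa$ as $\kappa\to\infty$.*

In particular, every method with running time $f(\kappa)N^{O(1)}$ has ratio $\Omega(\kappa)$. This includes greedy merging from pairwise tests. A ratio of $O(\ln\kappa)$ requires time $N^{\Omega(\kappa/\ln\kappa)}$, and time $N^{O(\kappa/\ln\kappa)}$ suffices.

The weights in $L$ agree with the weights that OLS gives to the datasets. Without this agreement, no comparable result is possible even when $\kappa=1$.

**Proposition 1.** *Let $V_k=W_k=I$, let the parameters be known, and allow unequal sample sizes. For every $\eta>0$, it is NP-hard to approximate $\min_S\sum_{C\in S}\sum_{k\in C}\mathbb E\|\hat\beta_C-\beta_k\|^2$ within a factor $K^{1-\eta}$.*

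#### 2.2.4 Extension to Soft Sharing

Now keep the benchmark $L^*$, but allow arbitrary predictors $\tilde\beta=(\tilde\beta_1,\dots,\tilde\beta_K)$, with loss $L(\tilde\beta)=\sum_kn_k\|\tilde\beta_k-\beta_k\|_{W_k}^2$.

**Theorem 4.** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-2\delta$.*

*(a) An average of OLS fits on overlapping cells, computable in time $K^{O(t)}N^{O(1)}$, satisfies $L(\tilde\beta)\le O(1+\kappa/t)L^*+O(\kappa\sigma^2K\omega)$.*

*(b) If $p\ge K$, a trace-norm estimator, computable in time $N^{O(1)}$, satisfies $L(\tilde\beta)\le O(\sqrt\kappa)\,(L^*+\sigma^2K\omega)$.*

The additive terms are $o(L^*)$ on data-rich problems. Hence part (a) beats the bound of Theorem 2(a), and part (b) beats the bound of Theorem 2(b).

### 2.3 Partitioning Datasets for Classification

The optimization argument also applies to losses that are not quadratic.

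**Proposition 2.** *Let $f_1,\dots,f_K$ be $\mu$-strongly convex and $\kappa\mu$-smooth, each with minimum zero, and let $v>0$. Then $\min_S\{v|S|+\sum_{C\in S}\min_b\sum_{k\in C}f_k(b)\}$ can be approximated within $\ln\kappa+O(1+\kappa/t)$. This takes $O(K^t)$ minimizations of sums of at most $t$ losses, and $K^{O(t)}$ further operations and evaluations.*

This covers the excess cross-entropy loss with ridge weight $\lambda$ and features of norm at most $r$, for which $\kappa\le1+r^2/\lambda$. It is an optimization guarantee only. We do not claim an analogue of Lemma 1 for classification.

## 3 CONCLUSION

For linear regression, covariate shift determines the computational cost of choosing which datasets to join. Under standard hypotheses, time $N^t$ buys the ratio $\Theta(1+\ln\kappa+\kappa/t)$, and soft sharing does strictly better for large $\kappa$. These are worst-case statements, and we report no experiments. It remains open whether $\sqrt\kappa$ is optimal for unrestricted predictors in fixed polynomial time, and how far the additive term in Theorem 1 can be reduced.

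## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*.
- Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *JACM*.
- Ayman, A., Mukhopadhyay, A., and Laszka, A. (2026). Ensemble prediction of task affinity for efficient multi-task learning. arXiv:2602.18591.
- Bădoiu, M., Har-Peled, S., and Indyk, P. (2002). Approximate clustering via core-sets. *STOC*.
- Bunea, F., She, Y., and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*
- Chakraborty, A., and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Charikar, M., and Guha, S. (2005). Improved combinatorial algorithms for facility location problems. *SIAM J. Comput.*
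- Cohen-Addad, V., Karthik C. S., and Lee, E. (2021). On approximability of clustering problems without candidate centers. *SODA*.
- Davidson, K., and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Ding, L., Chen, Z., Wang, X., and Yin, W. (2024). Efficient algorithms for sum-of-minimum optimization. arXiv:2402.07070.
- Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*.
- Duan, Y., and Wang, K. (2023). Adaptive and robust multi-task learning. *Ann. Statist.*
- Feige, U. (1998). A threshold of ln n for approximating set cover. *JACM*.
- Feige, U., and Kilian, J. (1998). Zero knowledge and the chromatic number. *JCSS*.
- Fernandes, C., Meira, L., Miyazawa, F., and Pedrosa, L. (2015). A systematic approach to bound factor-revealing LPs and its application to the metric and squared metric facility location problems. *Math. Program.*
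- Fifty, C., et al. (2021). Efficiently identifying task groupings for multi-task learning. *NeurIPS*.
- Ghosh, A., Chung, J., Yin, D., and Ramchandran, K. (2020). An efficient framework for clustered federated learning. *NeurIPS*.
- Guha, S., and Khuller, S. (1999). Greedy strikes back: improved facility location algorithms. *J. Algorithms*.
- Inaba, M., Katoh, N., and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*.
- Jain, K., and Vazirani, V. (2001). Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *JACM*.
- Kim, K. R., Wang, Y., Li, X., and Chen, G. (2025). Collaborative prediction: to join or to disjoin datasets. *UAI*. arXiv:2506.11271.
- Kim, S.-J. (2026). Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness, and safety. arXiv:2605.17126.
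- Koltchinskii, V., Lounici, K., and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*
- Laurent, B., and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*
- Manurangsi, P. (2020). Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems. *SODA*.
- Manurangsi, P., and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
- Moshkovitz, D. (2015). The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing*.
- Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.*
- Shmoys, D., Tardos, É., and Aardal, K. (1997). Approximation algorithms for facility location problems. *STOC*.
- Standley, T., et al. (2020). Which tasks should be learned together in multi-task learning? *ICML*.
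- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

# Supplementary Material

## A Related Work

**Multi-task learning and task grouping.** Ghosh et al. (2020) and Duan and Wang (2023) analyze tasks that lie in well-separated clusters or near a common parameter. Kim (2026) handles unequal covariate second moments through a balancedness condition, for one shared parameter with outlier tasks. Chakraborty and Maity (2026) study the statistical cost of selecting sources for one target. Standley et al. (2020), Fifty et al. (2021) and Ayman et al. (2026) search for task groups using measured or predicted affinities. Our results concern the time needed to compete with the best partition when the parameters are arbitrary.

**Clustering and facility location.** The closest work on losses with different curvatures is that of Ding et al. (2024). For exactly $m$ models, they show that a generalization of $k$-means++ has ratio $\Theta(\kappa^2\ln m)$. Their lower bound concerns that algorithm only, and their objective fixes the number of models where ours charges for it. Fernandes et al. (2015) settle facility location in squared metrics. Cohen-Addad et al. (2021) study hardness when centers are unrestricted.

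Representing a cluster by a few members goes back to Inaba et al. (1994) and Bădoiu et al. (2002). Steps 2–5 of Algorithm 1 combine the rounding of Shmoys et al. (1997) with greedy augmentation (Guha and Khuller, 1999; Charikar and Guha, 2005). We claim no novelty for their analysis in Lemma 4.

**Hardness of approximation.** Theorem 2(a) uses the set systems of Feige (1998), list arguments as in Moshkovitz (2015), and the cost balancing of Guha and Khuller (1999). The new step embeds these set systems into least squares with bounded shift. Theorem 2(b) borrows the randomized proofs that Feige and Kilian (1998) introduced for coloring. Grouping clauses into large random sets is a standard way to use Gap-ETH (see Manurangsi, 2020).

**Low-rank estimation.** The two stages in Theorem 4(b) use the basic inequalities of Bunea et al. (2011) and Koltchinskii et al. (2011). The factor $\sqrt\kappa$ comes from applying them in two different norms.

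## B Proofs and Details

We use two standard facts.

**(F1)** (Laurent and Massart, 2000.) Let $\xi\sim N(0,I_d)$ and $\Gamma\succeq0$. With probability at least $1-2e^{-x}$, $|\xi^\top\Gamma\xi-\operatorname{tr}\Gamma|\le2\|\Gamma\|(\sqrt{dx}+x)$.

**(F2)** (Davidson and Szarek, 2001, combined with Anderson, 1955.) Suppose a $p\times K$ matrix has independent centered Gaussian columns with covariances at most $\tau^2I$. With probability at least $1-e^{-x}$, its operator norm is at most $\tau(\sqrt p+\sqrt K+\sqrt{2x})$.

With $V=(1-\varepsilon)W$, our assumptions give
$$V\preceq V_k\preceq2\kappa V,\qquad\hat\kappa\le2\kappa,\qquad\Lambda\le\omega/40,\qquad\omega/p\le\varepsilon/4.\tag{1}$$

### B.1 The Algorithm

#### B.1.1 Loss of a Cell

*Proof of Lemma 1.* Stack the designs, mean responses and noises of $C$ as $X$, $\mu$ and $\epsilon$. Let $P$ be the projection onto the column space of $X$, which has dimension $p$. Then
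$$\sum_{k\in C}n_k\|\hat\beta_C-\beta_k\|_{V_k}^2=\|P(\mu+\epsilon)-\mu\|^2=B(C)+\|P\epsilon\|^2.$$
By (F1) with $x=|C|\Lambda$, we have $\big|\|P\epsilon\|^2-\sigma^2p\big|\le4\sigma^2\omega|C|$ except with probability $2e^{-|C|\Lambda}$. Over all nonempty cells, these probabilities sum to
$$2\big((1+e^{-\Lambda})^K-1\big)\le4Ke^{-\Lambda}\le\delta/4.$$
Assumption 2 converts the $V_k$ norms to $W_k$ norms. ∎

#### B.1.2 Small Merges

*Proof of Lemma 2.* Let $\Phi_s=\min_b\sum_{i\le s}g_{j_i}(b)$. Strong convexity gives, for every $b$,
$$\sum_{i\le s}g_{j_i}(b)\ge\Phi_s+s\|b-b_s\|^2.$$
The Lipschitz condition and Cauchy–Schwarz give, for every $k$ and $b$,
$$g_k(b_s)\le\left(\sqrt{g_k(b)}+\sqrt\kappa\,\|b-b_s\|\right)^2\le\Big(1+\frac\kappa s\Big)\left(g_k(b)+s\|b-b_s\|^2\right).$$
Taking $k=j_{s+1}$ and $b=b_{s+1}$ yields
$$\Phi_{s+1}\ge\Phi_s+\frac s{s+\kappa}\,g_{j_{s+1}}(b_s).$$
The index $j_{s+1}$ is independent of $b_s$, and $\Phi_1\ge0$. Summing over $s$ and taking expectations,
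$$(t+1)\min G\ge\mathbb E\,\Phi_{t+1}\ge\sum_{s=1}^t\frac s{s+\kappa}\,\mathbb E\,G(b_s)\ge\frac{t(t+1)}{2(t+\kappa)}\min_{s\le t}\mathbb E\,G(b_s).$$
Rearranging proves the lemma. ∎

#### B.1.3 Accuracy of the Scores

*Proof of Lemma 3.* The estimator $\hat\sigma^2$ has at least $p$ degrees of freedom. By (F1) and (1), except with probability $2e^{-\Lambda}$,
$$|\hat\sigma^2/\sigma^2-1|\le3\omega/p\le\varepsilon.$$

Fix $k$ and $T$, and drop them from the subscripts of $Y$, $\Gamma$ and $\gamma$. Let $m_j$ be the multiplicity of $j$ in $T$. Then
$$\operatorname{Cov}(\hat b_T)=\sigma^2V_T^{-1}\Big(\sum_j\frac{m_j^2}{n_j}V_j\Big)V_T^{-1}\preceq\sigma^2\Big(\sum_i\frac1{n_{j_i}}\Big)V_T^{-1}.$$
We also have $V_T\succeq sV_k/\hat\kappa$ and $\operatorname{Cov}(\hat\beta_k)=\sigma^2V_k^{-1}/n_k$. The covariance of a difference is at most twice the sum of the two covariances, so $\|\Gamma\|\le2\gamma$.

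Write $Y=\mu+\sigma\Gamma^{1/2}\xi$ with $\xi$ standard normal and $\|\mu\|^2=c=c(k,T)$. Then
$$\|Y\|^2-\hat\sigma^2\operatorname{tr}\Gamma-c=2\sigma\mu^\top\Gamma^{1/2}\xi+\sigma^2(\xi^\top\Gamma\xi-\operatorname{tr}\Gamma)+(\sigma^2-\hat\sigma^2)\operatorname{tr}\Gamma.$$
Outside a further event of probability $4e^{-\Lambda}$, the three terms are bounded in absolute value as follows.

- The first is at most $4\sigma\sqrt{\gamma c\Lambda}\le c/2+\sigma^2\gamma\omega$, by the Gaussian tail bound and (1).
- The second is at most $5\sigma^2\gamma\omega$, by (F1).
- The third is at most $6\sigma^2\gamma\omega$, since $\operatorname{tr}\Gamma\le2\gamma p$.

Their sum is at most $c/2+12\sigma^2\gamma\omega$. Since $54\sigma^2\le60\hat\sigma^2\le66\sigma^2$, we get
$$c+30\sigma^2\gamma\omega\le\hat c\le3c+90\sigma^2\gamma\omega.$$
There are at most $2K^{t+1}$ pairs $(k,T)$. The total failure probability is at most $(8K^{t+1}+2)e^{-\Lambda}\le3\delta/4$. ∎

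#### B.1.4 Selecting Candidates

**Lemma 4.** *Suppose the scores are nonnegative and, for some $\rho\ge1$ and all $j,k,T,T'$,*
$$\hat c(k,T)\le\rho\,\big[\hat c(k,T')+\hat c(j,T')+\hat c(j,T)\big].\tag{2}$$
*Then for every nonempty set $\mathcal O$ of at most $m$ candidates, the set $Q$ produced by steps 2–5 satisfies*
$$v|Q|+\operatorname{Fit}(Q)\le(\ln\rho+7)\,vm+7\operatorname{Fit}(\mathcal O).$$

*Proof.* The value $Z$ of the linear program is at most $vm+\operatorname{Fit}(\mathcal O)$. Let $Q_0$ be the result of step 4. Markov's inequality gives $\sum_{T\in\mathcal B_k}z_T\ge1/2$. The kept sets are disjoint, so $|Q_0|\le2\sum_Tz_T$.

Every $\mathcal B_k$ meets a kept set $\mathcal B_j$ with $d_j\le d_k$. By (2), the member chosen from $\mathcal B_j$ has score at most $6\rho d_k$ for dataset $k$. Hence $\operatorname{Fit}(Q_0)\le6\rho\sum_kn_kd_k$.

Let $Q_i$ be the set after $i$ greedy additions, ignoring the stopping rule. Some member of $\mathcal O$ lowers $\operatorname{Fit}(Q_i)$ by at least $(\operatorname{Fit}(Q_i)-\operatorname{Fit}(\mathcal O))/m$. Therefore
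$$\operatorname{Fit}(Q_i)\le\operatorname{Fit}(\mathcal O)+e^{-i/m}\operatorname{Fit}(Q_0).$$
The greedy gains do not increase, so the stopping rule minimizes $v(|Q_0|+i)+\operatorname{Fit}(Q_i)$ over $i$. At $i=\lceil m\ln\rho\rceil$, this quantity is at most $6Z+vm(\ln\rho+1)+\operatorname{Fit}(\mathcal O)$. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 1 and 3. Write
$$\beta_k-b_T=(\beta_k-b_{T'})+(b_{T'}-\beta_j)+(\beta_j-b_T).$$
Comparing each norm with $\|\cdot\|_V$ shows that $c$ satisfies (2) with $\rho=6\kappa$. So does $\tilde c$, because $\gamma_{kT}\le\gamma_{kT'}+\gamma_{jT}$. Hence $\hat c$ satisfies (2) with $\rho=18\kappa$.

Let $S^*$ minimize $L$, and let $m=|S^*|$. For $C\in S^*$, apply Lemma 2 with the norm $\|\cdot\|_V$, the functions $g_k(b)=\|b-\beta_k\|_{V_k}^2$, the constant $2\kappa$, and $\pi_k\propto n_k$ on $C$. A random candidate of any length drawn from $\pi$ satisfies
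$$\mathbb E\sum_{k\in C}n_k\gamma_{kT}=(1+\hat\kappa)|C|\le3\kappa|C|.$$
So some candidate $T_C$ has
$$\sum_{k\in C}n_k\tilde c(k,T_C)\le2(1+2\kappa/t)B(C)+90\kappa\sigma^2\omega|C|.$$
For $\mathcal O=\{T_C:C\in S^*\}$, this gives
$$\operatorname{Fit}(\mathcal O)\le6(1+2\kappa/t)B(S^*)+270\kappa\sigma^2K\omega.\tag{3}$$

Since $\hat c\ge c$ and $v\ge(1-\varepsilon)\sigma^2p$, we have $(1-\varepsilon)R(\hat S)\le v|Q|+\operatorname{Fit}(Q)$. Lemma 4, inequality (3) and $v\le(1+\varepsilon)\sigma^2p$ now give
$$R(\hat S)\le\Big[\frac{1+\varepsilon}{1-\varepsilon}\ln\kappa+O(1+\kappa/t)\Big]R(S^*)+O(\kappa\sigma^2K\omega).$$
Apply Lemma 1 to $\hat S$ and to $S^*$. The stated bound follows because the bracket is $O(\kappa)$ and $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2\le1+5\varepsilon$. There are at most $2K^t$ candidates, which gives the running time. ∎

*Proof of Proposition 2.* Use the norm $\|b\|^2=\frac\mu2b^\top b$. Then $f_k-\|\cdot\|^2$ is convex. Smoothness and nonnegativity give $\|\nabla f_k\|_2^2\le2\kappa\mu f_k$, so $\sqrt{f_k}$ is $\sqrt\kappa$-Lipschitz. If $\beta_k$ minimizes $f_k$, then
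$$\|b-\beta_k\|^2\le f_k(b)\le\kappa\|b-\beta_k\|^2.$$
Let $b_T$ minimize $\sum_if_{j_i}$. Run steps 2–6 with $n_k=1$ and scores $f_k(b_T)$, which satisfy (2) with $\rho=3\kappa$. Lemmas 2 and 4 give the ratio $\max\{\ln(3\kappa)+7,\ 14(1+\kappa/t)\}$. ∎

### B.2 Lower Bounds

#### B.2.1 Removing the Noise

A *noiseless instance* consists of a number $v>0$, vectors $\beta_k\in\mathbb R^{p_0}$ and matrices $I\preceq W_k\preceq\kappa I$. Its objective is
$$\operatorname{cost}(S)=v|S|+\sum_{C\in S}\min_b\sum_{k\in C}\|b-\beta_k\|_{W_k}^2,$$
which can be evaluated in polynomial time. We call the minimizing $b$ the center of $C$.

**Lemma 5.** *An algorithm with ratio $\alpha$ at shift $\kappa$ and running time $O(N^t)$ yields an algorithm for noiseless instances with running time $(Kp_0)^{O(t)}$. As $K\to\infty$, the latter finds a $(1+o(1))\alpha$-approximation with probability at least $0.8$.*

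*Proof.* Pad to dimension $p=p_0+K^3$ with independent coordinates of unit variance and zero coefficient. Set $n_k=n=p^2$ and $\sigma^2=nv/p$. Sample Gaussian data and run the algorithm. Here $N=(Kp_0)^{O(1)}$.

Take $\varepsilon=p^{-1/4}$. Assumption 2 holds with probability $1-o(1)$, and it gives $R(S)=(1\pm\varepsilon)\,n\operatorname{cost}(S)$ for all $S$. Apply Lemma 1 with $t=1$ and $\delta=0.01$. Since $K\omega=o(p)$ and $R(S)\ge\sigma^2p$, we obtain $L(S)=(1\pm o(1))\,n\operatorname{cost}(S)$ for all $S$ at once. ∎

The reduction knows all parameters, so it can also pass them to the algorithm. In both constructions below, $K$ tends to infinity with the size of the input.

#### B.2.2 The Logarithmic Term

*Proof of Theorem 2(a).* A projection game is a biregular bipartite graph with sides $\mathcal L,\mathcal R$, alphabets $\Sigma_{\mathcal L},\Sigma_{\mathcal R}$, and a map $\pi_{uw}:\Sigma_{\mathcal L}\to\Sigma_{\mathcal R}$ on each edge. Its value is the largest fraction of edges on which a labeling satisfies $\pi_{uw}(\text{label of }u)=\text{label of }w$. For each fixed $s\le1/2$, it is NP-hard to distinguish value $1$ from value at most $s$, with alphabets of size $s^{-O(1)}$ (Arora et al., 1998; Raz, 1998; Feige, 1998).

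Fix $\eta<1/4$, let $\kappa$ be large, and set
$$\gamma=(1-3\eta)\ln\kappa,\qquad D=\lceil1/\eta\rceil+1,\qquad\ell=2\gamma D,\qquad s=\frac\eta{4D^2\ell^2},\qquad f=D|\Sigma_{\mathcal L}|.$$
For fixed $\eta$, the number $f$ is polylogarithmic in $\kappa$.

**Construction.** The coordinates are the pairs in $\mathcal L\times\Sigma_{\mathcal L}$. There is one dataset for each tuple $k=(w,u_1,\dots,u_D,h)$. Here $w\in\mathcal R$, the $u_i$ are neighbors of $w$ with repetitions allowed, and $h:\Sigma_{\mathcal R}\to[D]$ is any function. The number $K$ of datasets is polynomial in the size of the game. Define
$$J_k=\{(u_i,\lambda):i\le D,\ h(\pi_{u_iw}(\lambda))=i\},\qquad\text{so that }|J_k|\le f.$$

Suppose a labeling satisfies every edge. Then $J_k$ contains the pair $(u_i,\text{label of }u_i)$ for $i=h(\text{label of }w)$. So if some $J_k$ is empty, we can reject at once.

Otherwise let $A_k$ be the affine space of vectors supported on $J_k$ whose entries sum to one. Let $P_k$ be the orthogonal projection onto its direction space. Set
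$$\beta_k=\mathbf 1_{J_k}/|J_k|,\qquad W_k=\kappa I-(\kappa-1)P_k,\qquad v=\frac K{\eta|\mathcal L|}.$$
This construction has two properties.

1. If $j\in J_k$, the basis vector $e_j$ lies in $A_k$, so $\|e_j-\beta_k\|_{W_k}^2=\|e_j-\beta_k\|^2\le1$.
2. If $b$ has a largest coordinate outside $J_k$, then $\|b-\beta_k\|_{W_k}^2\ge\kappa\operatorname{dist}(b,A_k)^2\ge\kappa/(4f^2)$.

For the second property, either that coordinate is at least $1/(2f)$, or the entries of $b$ on $J_k$ sum to at most $1/2$. In both cases $\operatorname{dist}(b,A_k)\ge1/(2f)$.

**Completeness.** If the value is $1$, use the $|\mathcal L|$ basis vectors given by a satisfying labeling. By property 1, the optimal cost is at most $(1+\eta)K/\eta$.

**Soundness.** Let the value be at most $s$. A partition with more than $\gamma|\mathcal L|$ cells costs at least $\gamma K/\eta$. For any other partition, let $F$ contain one largest coordinate of each center, and let $F_u=\{\lambda:(u,\lambda)\in F\}$.

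Draw a dataset uniformly at random. Each $u_i$ is uniform on $\mathcal L$, so $\mathbb E\sum_i|F_{u_i}|\le\gamma D$. By Markov's inequality, $\sum_i|F_{u_i}|\le(1+\eta)\gamma D\le\ell$ with probability at least $\eta/2$.

For $i\ne j$, let $q$ be the probability that $F_{u_i}$ and $F_{u_j}$ both have size at most $\ell$ and their projections to $w$ intersect. Label each left vertex with a random member of its list. Label each right vertex by projecting an independent random member of the list of a random neighbor. Use arbitrary labels where a list is empty. This satisfies at least a fraction $q/\ell^2$ of the edges in expectation, so $q\le\ell^2s$.

A union bound over pairs shows that, with probability at least $\eta/4$, the lists have total size at most $(1+\eta)\gamma D$ and pairwise disjoint projections. In that case, the probability over $h$ that $J_k\cap F=\emptyset$ is at least
$$(1-1/D)^{(1+\eta)\gamma D}\ge e^{-(1+\eta)^2\gamma}\ge\kappa^{\eta-1}.$$
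By property 2, the partition costs at least $K\eta\kappa^\eta/(16f^2)$. This exceeds $\gamma K/\eta$ for large $\kappa$.

The optimal costs in the two cases therefore differ by a factor of at least $\gamma/(1+\eta)\ge(1-4\eta)\ln\kappa$. Apply Lemma 5 and rescale $\eta$. ∎

#### B.2.3 The Running Time Term

*Proof of Theorem 2(b).* Take a formula with $r$ clauses as in Gap-ETH. Each dataset will describe roughly a $1/t$ fraction of an encoded assignment, and will have variance $\kappa$ on those coordinates.

**Encoding.** Identify $\{0,1\}^3$ with the field $\mathbb F_8$, so that addition is coordinatewise. A *string* consists of two bits $u_i,u_i'$ for each variable and four field elements $a_c,b_c,s_c,s_c'$ for each clause $c$. It has $p_0\le18r$ bits, and it encodes the assignment $u+u'$.

Let $\phi_c$ be the pattern that falsifies $c$. Put $U_c=u|_c+\phi_c$ and $U_c'=u'|_c$. The clause is satisfied exactly when $U_c\ne U_c'$. Each clause has three tests:

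1. Read $U_c,a_c,b_c,s_c$. Accept if $a_c\ne0$ and $s_c=a_cU_c+b_c$.
2. Read $U_c',a_c,b_c,s_c'$. Accept if $a_c\ne0$ and $s_c'=a_cU_c'+b_c$.
3. Read $U_c,s_c,s_c'$. Accept if $s_c\ne s_c'$.

Each test accepts exactly $8\cdot8\cdot7=448$ patterns of the bits it reads. If all three accept, the clause is satisfied.

For a satisfying assignment $x$, define a *random honest string* as follows. Draw $u$ uniformly and set $u'=u+x$. Draw the pairs $(a_c,b_c)$ independently and uniformly with $a_c\ne0$. Compute $s_c$ and $s_c'$ as in tests 1 and 2.

Each test then sees a uniformly random accepted pattern. For test 3, this holds because a random invertible affine map sends two distinct points to a uniform pair of distinct points. Tests of variable-disjoint clauses see independent patterns.

**Construction.** Let $\ell\le\eta_0r/(18\Delta)$, and set
$$M=448^\ell,\qquad q=\frac{e^{-\eta_0\ell/24}}M,\qquad K=\Big\lceil\frac{6p_0}q\Big\rceil,\qquad m=\lceil M\ln(2K)\rceil,\qquad v=\frac{Kp_0}m.$$
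Generate $K$ datasets independently. For each one, choose $\ell$ tests in turn. Each test is uniform among those whose clause shares no variable with a previously chosen clause. For each chosen test, draw a uniform accepted pattern.

Write bits as $\pm1$, and let $J_k$ be the set of coordinates read by the chosen tests. Let $\beta_k$ equal the drawn patterns on $J_k$ and zero elsewhere. Let $W_k$ be diagonal, with entries $\kappa$ on $J_k$ and $1$ elsewhere.

**Completeness.** Suppose the formula is satisfiable. For each fixed dataset, a random honest string agrees with $\beta_k$ on $J_k$ with probability exactly $1/M$. Since $Ke^{-m/M}<1$, there are $m$ strings such that every dataset agrees with one of them. A dataset pays at most $p_0$ at a string with which it agrees. So the optimal cost is at most $vm+Kp_0=2Kp_0$.

**Soundness.** Suppose every assignment violates at least $\eta_0r$ clauses. Fix a string $z$. It fails at least $\eta_0r$ of the $3r$ tests. While a dataset is being generated, at most $9\Delta\ell\le\eta_0r/2$ tests are ever excluded. So, given the past, $z$ fails the next chosen test with probability at least $\eta_0/6$. The next drawn pattern therefore equals that of $z$ with probability at most $(1-\eta_0/6)/448$.

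Let $H$ count the chosen tests whose pattern differs from that of $z$. With $\theta=\eta_0/(12\cdot448)$,
$$\mathbb E\,\theta^H\le\Big(\frac{1-\eta_0/6}{448}+\theta\Big)^\ell\le\frac{e^{-\eta_0\ell/12}}M.$$
For $\zeta=\eta_0/(24\ln(1/\theta))$, Markov's inequality gives $\mathbb P(H\le\zeta\ell)\le q$.

By the Chernoff bound, more than $2qK$ datasets have $H\le\zeta\ell$ with probability at most $e^{-qK/3}\le e^{-2p_0}$. So with probability $1-o(1)$, this happens for none of the $2^{p_0}$ strings.

Now let $b\in\mathbb R^{p_0}$ be arbitrary, and take $z=\operatorname{sign}(b)$, breaking ties arbitrarily. The tests of a dataset read disjoint coordinates, and each differing test contributes at least $\kappa$ to $\|b-\beta_k\|_{W_k}^2$. Thus all but $2qK$ datasets pay at least $\kappa\zeta\ell$ at $b$. Hence a partition with at most $1/(4q)$ cells costs at least $K\kappa\zeta\ell/2$. Any other partition costs at least $v/(4q)$.

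**Choice of $\ell$.** Using $m\le2M\ln(2K)$, the optimal costs in the two cases differ by a factor of at least
$$\min\Big\{\frac{\kappa\zeta\ell}{4p_0},\ \frac{e^{\eta_0\ell/24}}{16\ln(2K)}\Big\}.\tag{4}$$
Take $\ell=\lfloor a_1r/t\rfloor$ for a small constant $a_1$ that depends only on $a,\eta_0,\Delta$. Then $\ln K=O(\ell+\ln r)$. As $r\to\infty$, the second term of (4) tends to infinity. The first is at least $2a_0\kappa/t$ for a constant $a_0>0$ that does not depend on $\kappa$ or $t$.

By Lemma 5, an algorithm with ratio below $a_0\kappa/t$ and running time $O(N^t)$ would distinguish the two cases in time
$$(Kp_0)^{O(t)}=e^{O(a_1r)}\,r^{O(t)}.$$
For small $a_1$ this is $O(2^{ar})$, which contradicts Gap-ETH. ∎

#### B.2.4 The Full Trade-off

*Proof of Theorem 3.* Fix $\kappa$ and $t\ge t_0$. Algorithm 1 with order $t'=\Theta(t)$ runs in time $O(N^t)$. On data-rich problems, apply Theorem 1 with $\varepsilon=p^{-1/4}$ and $\delta=0.01$. Assumption 2 holds with probability $1-o(1)$ as $K\to\infty$. Lemma 1 gives $L^*\ge(1-o(1))\sigma^2p$, so the additive term is $o(L^*)$. Hence
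$$\alpha^*(\kappa,t)\le\ln\kappa+O(1+\kappa/t).$$
The matching lower bounds follow from Theorem 2 and from $\alpha^*\ge1$. ∎

#### B.2.5 Mismatched Weights

*Proof of Proposition 1.* Let $N_C=\sum_{k\in C}n_k$ and $\bar\beta_C=\sum_{k\in C}n_k\beta_k/N_C$. A cell contributes
$$\frac{\sigma^2p|C|}{N_C}+\sum_{k\in C}\|\beta_k-\bar\beta_C\|^2.$$
Take an Exact Cover instance with nonempty subsets of $[p]$. Form $H$ vectors: the incidence vectors of the sets, and $-\mathbf 1$. A nonempty subfamily of these vectors sums to zero exactly when an exact cover exists.

Let $Z\ge H$ and $n=2p$. Create $H$ large datasets of size $nZ^2$ with these vectors as parameters. Add $Z$ small datasets of size $n$ with parameter zero. Set $\sigma^2p=nZ$.

If a cover exists, join all small datasets with a zero-sum subfamily and leave the other datasets separate. This costs at most $Hp+3$.

Suppose no cover exists. A cell containing only small datasets costs $Z$. Every other cell has $\|\bar\beta_C\|\ge Z^2/(HZ^2+Z)\ge1/(2H)$. So every partition costs at least $Z/(4H^2)$. Taking $Z$ to be a large enough constant power of $Hp$ gives a gap of $K^{1-\eta}$. ∎

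### B.3 Soft Sharing

Work on the events of Lemmas 1 and 3. Let $S^*$, $m$ and $\mathcal O$ be as in the proof of Theorem 1.

*Proof of Theorem 4(a).* Let $(x,z)$ solve the linear program in step 2, with value $Z\le vm+\operatorname{Fit}(\mathcal O)$. Define
$$C_{T,\theta}=\{k:x_{kT}>\theta\},\qquad\tilde\beta_k=\sum_T\int_0^{x_{kT}}\hat\beta_{C_{T,\theta}}\,d\theta.$$
Each $T$ gives at most $K$ distinct nonempty cells, and $\tilde\beta_k$ is a convex combination of OLS fits. Set $L(\emptyset)=0$. By Jensen's inequality, Lemma 1 and $B(C)\le\sum_{k\in C}n_kc(k,T)$,
$$L(\tilde\beta)\le\sum_T\int_0^{z_T}L(C_{T,\theta})\,d\theta\le\frac{\sigma^2p\sum_Tz_T+\sum_{k,T}n_kx_{kT}c(k,T)+4\sigma^2K\omega}{1-\varepsilon}.$$
The right side is $O(Z+\sigma^2K\omega)$. Inequality (3) and Lemma 1 finish the proof. ∎

*Proof of Theorem 4(b).* Consider the semidefinite program that maximizes $\mu$ over pairs $(\mu,U)$ with $\mu V_k\preceq U\preceq V_k$ for all $k$. By (1), solving it within a factor of two gives $U$ and $\kappa_1\le4\kappa$ with $U\preceq V_k\preceq\kappa_1U$. Change coordinates so that $U=I$.

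For a $p\times K$ matrix $M$, write $\|M\|_{\mathsf V}^2=\sum_k\|M_k\|_{V_k}^2$, which is at least $\|M\|_F^2$. Write $\|M\|_*$ for the trace norm. Let $\Theta$ and $\hat\Theta=\Theta+E$ have columns $\sqrt{n_k}\beta_k$ and $\sqrt{n_k}\hat\beta_k$. Let $E'$ have columns $V_kE_k$. The columns of $E$ and $E'$ have covariances $\sigma^2V_k^{-1}$ and $\sigma^2V_k$. By (F2), except with probability $2e^{-\Lambda}\le\delta$,
$$\|E\|\le3\sigma\sqrt p,\qquad\|E'\|\le3\sigma\sqrt{\kappa_1p}.$$

The estimator has two stages:
$$\Theta_0=\arg\min_M\ \|\hat\Theta-M\|_F^2+50\hat\sigma^2p\operatorname{rank}(M),$$
$$\tilde\Theta=\arg\min_M\ \|\hat\Theta-M\|_{\mathsf V}^2+\lambda\|M-\Theta_0\|_*,\qquad\lambda=7\hat\sigma\sqrt{\kappa_1p}.$$
The first is a truncated singular value decomposition, and the second is a convex program. Set $\tilde\beta_k=\tilde\Theta_k/\sqrt{n_k}$.

Let column $k$ of $\Theta^*$ be $\sqrt{n_k}$ times the minimizer in the definition of $B(C)$, where $C\in S^*$ contains $k$. Then $\operatorname{rank}\Theta^*\le m$ and $\|\Theta^*-\Theta\|_{\mathsf V}^2=B(S^*)$.

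**First stage.** Put $r=\operatorname{rank}\Theta_0$ and $d=\|\Theta_0-\Theta^*\|_F$. Compare the first objective at $\Theta_0$ and at $\Theta^*$, and use $\|\Theta_0-\Theta\|_F^2\ge d^2/2-B(S^*)$. This gives
$$\frac{d^2}2+45\sigma^2pr\le2B(S^*)+55\sigma^2pm+6\sigma\sqrt{p(r+m)}\,d.$$
The last term is at most $d^2/4+36\sigma^2p(r+m)$. Hence $d^2$ and $\sigma^2p(r+m)$ are both $O(R(S^*))$, and
$$\|\Theta^*-\Theta_0\|_*\le\sqrt{r+m}\,d=O\Big(\frac{R(S^*)}{\sigma\sqrt p}\Big).$$

**Second stage.** Compare the second objective at $\tilde\Theta$ and at $\Theta^*$. Since $\lambda\ge2\|E'\|$,
$$\begin{aligned}\|\tilde\Theta-\Theta\|_{\mathsf V}^2&\le B(S^*)+2\langle E',\tilde\Theta-\Theta^*\rangle+\lambda\|\Theta^*-\Theta_0\|_*-\lambda\|\tilde\Theta-\Theta_0\|_*\\&\le B(S^*)+2\lambda\|\Theta^*-\Theta_0\|_*=O(\sqrt\kappa)\,R(S^*).\end{aligned}$$
Assumption 2 bounds $L(\tilde\beta)$ by $(1-\varepsilon)^{-1}$ times the left side. Lemma 1 bounds $R(S^*)$ by $(1+\varepsilon)L^*+4\sigma^2K\omega$. ∎
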